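# Randomized Online Algorithms for Convex Case Capital Investment

Claude

*Autonomous unpublished manuscript*

In the convex case capital investment problem, machines appear over time, a machine with a lower production cost never has a lower capital cost, and future demand is unknown. Itoh showed that the competitive ratio of the algorithm CONVEX of Azar, et al. is exactly $4+2\sqrt2\approx6.83$, and it is now known that no deterministic algorithm has a ratio below 4. In this paper, we study randomized algorithms against an oblivious adversary. For an explicit constant $\rho^*\approx3.039$, we show that (1) the convex case has a $\rho^*$-competitive randomized algorithm, even if the production costs change online in any way that preserves the ranking of the machines (Theorem 3.4); (2) for fixed production costs and "gradual" positive capital costs, which include capital costs that are nondecreasing in the arrival time, the optimal randomized ratio is $e$ (Theorem 4.3); (3) for changing production costs, the ratio $\rho^*$ is optimal (Theorem 5.2). For fixed production costs in general, the optimal randomized ratio thus lies between $e$ and $\rho^*$, and its exact value remains open.

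KEYWORDS: Capital Investment, Convex Case, Randomized Online Algorithms, Competitive Ratio, Primal-Dual Method

## 1 Introduction

### 1.1 Background and Motivation

The *online capital investment problem* is due to Azar, et al. [1]. A factory receives orders one at a time and must fill each of them with a machine that it owns. A machine $m_j$ can be bought for its *capital cost* $c_j$ at any time from $t_j$ on, and then makes each unit at its *production cost* $p_j$. The factory knows neither the number of orders nor the machines still to come. An instance is *convex* if $p_i<p_j$ implies $c_i\ge c_j$.

For the convex case, Azar, et al. [1] gave the deterministic $(4+2\sqrt2)$-competitive algorithm CONVEX. Itoh [7] proved that this analysis is tight. He also obtained the ratio $5+4/(\gamma-4)$ for *$\gamma$-restricted* instances, in which $c_j\ge\gamma p_j$ for all $j$ and $\gamma\ge6$. He asked for efficient algorithms with ratios below $4+2\sqrt2$ and 5, respectively.

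Later work has concentrated on the *static* case, or non-additive multislope ski rental, where all machines are available from the start. For this case, Bejerano, et al. [3] and Damaschke [6] gave deterministic 4-competitive algorithms. Damaschke also proved a deterministic lower bound of 3.618, which Meng [10] recently raised to 4. For randomized algorithms, Damaschke obtained the ratio $2/\ln2$, Lotker, et al. [9] improved it to $e$, and Azar, Cohen, and Roytman [2] showed that $e$ is optimal. Damaschke also gave a 2-competitive algorithm, in continuous time, for machines that arrive over time and have equal capital costs.

The static algorithms use the fact that the offline optimum is a known function of the number of orders. This fails when machines arrive over time. To our knowledge, $4+2\sqrt2$ is still the best published ratio for the whole convex case, with or without randomization.

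### 1.2 Main Results

Let $\zeta$ be the unique solution in $(0,1)$ of

$$(1-\zeta)\int_\zeta^1\frac{e^{s-\zeta}}{s}\,ds=1,\tag{1}$$

and let $\rho^*=1/\zeta\approx3.039$. We show that (1) the convex case has an efficient $\rho^*$-competitive randomized algorithm (Theorem 3.4). This answers both of Itoh's questions above for randomized algorithms, with a ratio that no deterministic algorithm can attain [10]. The theorem also holds in the more general *time-varying* convex case (Definition 2.2).

We then return to fixed production costs and show that (2) on *gradual* instances (Definition 4.1), the optimal randomized ratio is $e$ (Theorem 4.3). Among instances with positive capital costs, this class contains the static ones and those in which every new machine costs at least as much as all earlier ones.

Finally, we show that (3) no randomized algorithm has a ratio below $\rho^*$ in the time-varying convex case (Theorem 5.2). So $\rho^*$ is the exact ratio of that problem. This lower bound does not apply to fixed production costs, for which a gap between $e$ and $\rho^*$ remains.

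We borrow two techniques. The multiplicative update in Section 3 comes from the primal-dual treatment, by Buchbinder, et al. [4], of the $e/(e-1)$ bound for ski rental [8]. The random shift in Section 4 is that of randomized doubling [5, 9]. The new ingredients are the rule that distributes the additive part of the update among the machines, the scale on which the shift is made, and the input distribution in Section 5.

## 2 Preliminaries

The $n$th request arrives at time $n$, and $m_j$ is *available* at time $n$ if $t_j\le n$. An input $\sigma$ has finitely many requests and machines, all costs are nonnegative, and some machine is available at time 1. At time $n$, an algorithm may buy available machines and then produces one unit on a machine that it owns. We write $\mathrm{ON}(\sigma)$ for the total cost of an online algorithm ON, $\mathrm{OPT}(\sigma)$ for the least possible total cost, and $x^+=\max\{x,0\}$.

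**Definition 2.1:** A randomized online algorithm ON is *$\rho$-competitive* if $\mathbf E[\mathrm{ON}(\sigma)]\le\rho\cdot\mathrm{OPT}(\sigma)$ for every input $\sigma$ fixed in advance.

**Definition 2.2:** In the *time-varying convex case*, $m_j$ has production cost $p_j(n)$ at time $n$. The machines are totally ordered by $\prec$, and $i\prec j$ implies that $c_i\le c_j$ and that $p_i(n)\ge p_j(n)$ whenever both are available. We then call $m_j$ *better* than $m_i$. Before acting at time $n$, the algorithm learns the order of the available machines and their costs $p_j(n)$.

The convex case is the special case of constant $p_j(n)$: order the machines by increasing capital cost and break ties by decreasing production cost.

We bound OPT from below by the standard dual ascent. Each machine has a *load* $D_j(n)$, which is 0 for $n<t_j$, and a *gap* $g_j(n)=c_j-D_j(n)$. At time $n$, with $j$ ranging over the available machines, let

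$$\alpha_n=\min_j\{g_j(n-1)+p_j(n)\},\qquad\delta_j(n)=(\alpha_n-p_j(n))^+,\qquad D_j(n)=D_j(n-1)+\delta_j(n).\tag{2}$$

Let $V_n=\alpha_1+\dots+\alpha_n$, $V_0=0$, and $r_j=V_{t_j-1}$.

**Lemma 2.3:** *For the machines available at time $n$, the following hold.*

- (a) *All gaps are nonnegative. A machine $m_k$ that attains the minimum in (2) has $g_k(n)=0$ and $p_k(n)\le\alpha_n$.*
- (b) *If $i\preceq j$, then $0\le\delta_i(n)\le\delta_j(n)\le\alpha_n$ and $D_i(n)\le r_j+D_j(n)\le V_n$.*
- (c) *If $\sigma$ has $n$ requests, then $V_n\le\mathrm{OPT}(\sigma)$.*

*Proof:* Part (a) and the first chain in (b) follow directly from (2). For the second chain, note that $D_i(t_j-1)\le r_j$ and sum the first chain from time $t_j$ on. For (c), if the optimal solution uses $m_j$ at time $l$, then $\alpha_l\le p_j(l)+\delta_j(l)$. Sum over $l$ and use $\sum_l\delta_j(l)\le c_j$ for each machine that it buys. ∎

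The left side of equation (1) decreases in $\zeta$ from $\infty$ to 0. The series $\int_z^1e^s\,ds/s=-\ln z+\sum_{i\ge1}(1-z^i)/(i\cdot i!)$ gives $0.3290<\zeta<0.3291$. We use the constants

$$\beta=1-\zeta\approx0.671,\quad\kappa=\beta/\zeta=\rho^*-1\approx2.039,\quad\mu=\frac1{e-1}\approx0.582,\quad\theta=\beta-\mu\approx0.089.$$

## 3 Competitive Ratio of the Algorithm REINVEST

In this section, we consider the time-varying convex case.

### 3.1 Description of the Algorithm REINVEST

The algorithm sets aside $\alpha_n$ to pay for the $n$th unit. Probability placed on $m_j$ saves $\delta_j(n)$ of this amount, and the saving is spent on more probability for $m_j$. So the weight of each machine grows exponentially in its load. To start this growth, the algorithm distributes a further amount of at most $\kappa V_n$ as *seeds*.

We call $m_j$ *early* if $c_j>\kappa r_j$, and *late* otherwise. For an available machine $m_j$, let $\Gamma_j(n)$ be the least gap of a better available machine, and let $\Gamma'_j(n)$ be the least gap of a better available early machine. The minimum of the empty set is $\infty$. By Lemma 2.3(b),

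$$\Gamma_j(n)-g_j(n)\ \text{ and }\ \Gamma'_j(n)-g_j(n)\ \text{ are nonincreasing in }n.\tag{3}$$

Define the possibly empty intervals

$$B_j(n)=\big[g_j(n),\ \min\{c_j,\kappa V_n,\Gamma_j(n)\}\big),\qquad A_j(n)=\big[g_j(n),\ \min\{\kappa V_n,\Gamma'_j(n)\}\big),$$

except that $A_j(n)=\emptyset$ if $m_j$ is late. We write $|\cdot|$ for length. For $n<t_j$, both intervals are empty and $z_j(n)=y_j(n)=0$.

**The Online Algorithm REINVEST** (at time $n$):

**Step 1:** Compute the quantities in (2). For each available machine, compute the seed
$$s_j(n)=\mu\big(|B_j(n)|-|B_j(n-1)|\big)^++\theta\big(|A_j(n)|-|A_j(n-1)|\big)^+.$$

**Step 2:** For each available machine, let $z_j(n)=\big(z_j(n-1)+s_j(n)/c_j\big)\,e^{\delta_j(n)/c_j}$. If $c_j=0$, let $z_j(n)=1$ instead.

**Step 3:** Keep the best unit of weight, i.e., let $y_j(n)=\min\big\{z_j(n),\ (1-\sum_{i\succ j}z_i(n))^+\big\}$.

**Step 4:** Keep the current machine $m_i$ with probability $\min\{1,y_i(n)/y_i(n-1)\}$. Otherwise, and also when $n=1$, choose $m_j$ with probability proportional to $(y_j(n)-y_j(n-1))^+$, buy it, and make it the current machine. Produce the $n$th unit on the current machine.

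With the machines kept in order, each request takes a number of arithmetic operations and exponentiations that is linear in the number of available machines.

### 3.2 Upper Bound for Competitive Ratio of the Algorithm REINVEST

We first bound the total amount of the seeds.

**Lemma 3.1:** *For every $N$, $\sum_{n\le N}\sum_js_j(n)\le\kappa V_N$.*

*Proof:* We claim that the decreases of the lengths $|B_j|$ from time $n-1$ to time $n$ sum to at most $\alpha_n$. Number the machines available at time $n$ as $1\prec\dots\prec m$, and regard the new ones as present at time $n-1$ with gaps equal to their capital costs. This changes no $B_j(n-1)$, because a new machine has an empty interval and $i\succ j$ implies $c_i\ge c_j$. With $G_j=\min_{i\ge j}g_i$ and $G_{m+1}=\infty$, we have at both times

$$|B_j|=\min\big\{(\min\{c_j,\kappa V\}-g_j)^+,\ G_{j+1}-G_j\big\}.$$

The first term does not decrease, and the second does not increase by Lemma 2.3(b). So the decreases of the $|B_j|$ sum to at most the decrease of $\sum_{j<m}(G_{j+1}-G_j)=G_m-G_1$. This is at most $\delta_m(n)\le\alpha_n$, which proves the claim.

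The intervals $B_j(N)$ are disjoint subsets of $[0,\kappa V_N)$. Hence all increases of the $|B_j|$ up to time $N$ sum to at most $\kappa V_N+V_N=V_N/\zeta$.

The same argument applies to the intervals $A_j$ of the early machines. Here a new early machine changes no $A_j(n-1)$, because its capital cost exceeds $\kappa V_{n-1}$. Thus the seeds sum to at most $(\mu+\theta)V_N/\zeta=\kappa V_N$. ∎

The next lemma measures how much the seeds of one machine have grown.

**Lemma 3.2:** *Let $m_j$ be available at time $N$, let $c_j>0$, and put $a_j=r_j+D_j(N)$. Then*

$$z_j(N)\ge\frac\mu{c_j}\int_{B_j(N)}\exp\left(\frac{\min\{c_j-x,\ \beta a_j-\zeta x\}}{c_j}\right)dx+\frac\theta{c_j}\int_{A_j(N)}\exp\big((\beta-x/c_j)^+\big)\,dx.$$

From this we derive that enough weight has accumulated whenever a gap closes.

**Lemma 3.3:** *If $m_k$ is available at time $N$ and $g_k(N)=0$, then $\sum_{j\succeq k}z_j(N)\ge1$.*

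Lemmas 3.2 and 3.3 are proved in Appendices A and B, respectively.

**Theorem 3.4:** *The algorithm REINVEST is $\rho^*$-competitive for the time-varying convex case. In particular, it is $\rho^*$-competitive for the convex case, where $\rho^*<3.04$.*

*Proof:* Let $m_k$ attain the minimum in (2) at time $n$. By Lemmas 2.3(a) and 3.3, $y(n)$ is a probability vector supported on machines $j\succeq k$. All of these satisfy $p_j(n)+\delta_j(n)=\alpha_n$. By induction, the current machine after Step 4 has distribution $y(n)$, and $m_j$ is bought at time $n$ with probability $(y_j(n)-y_j(n-1))^+$.

Suppose that $y_j(n)>y_j(n-1)$ and $c_j>0$. The second term of the minimum in Step 3 never increases with time, so $y_j(n-1)=z_j(n-1)$. Step 2 then gives $y_j(n)e^{-\delta_j(n)/c_j}\le y_j(n-1)+s_j(n)/c_j$. Since $e^{-x}\ge1-x$, we obtain

$$c_j\big(y_j(n)-y_j(n-1)\big)^+\le s_j(n)+y_j(n)\delta_j(n),$$

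and this inequality is trivial in the remaining cases. So the expected cost at time $n$ is at most

$$\sum_js_j(n)+\sum_jy_j(n)\big(\delta_j(n)+p_j(n)\big)=\sum_js_j(n)+\alpha_n.$$

If $\sigma$ has $N$ requests, Lemmas 3.1 and 2.3(c) bound the expected total cost by $(\kappa+1)V_N\le\rho^*\cdot\mathrm{OPT}(\sigma)$. ∎

## 4 Competitive Ratio for the Gradual Convex Case

In this section, the production costs are fixed. We show that the ratio $e$ of the static case can still be attained if no new machine is much cheaper than the next more expensive machine already on the market.

**Definition 4.1:** A convex instance with positive capital costs is *gradual* if the following holds for every machine $m_j$ and every time $n<t_j$: if some machine available at time $n$ has capital cost above $c_j$, then some machine available at time $n$ has capital cost in $(c_j,\frac e{e-1}c_j]$.

We use a continuous relaxation in which the $n$th unit is produced during $(n-1,n]$ and $m_j$ is *usable* from time $t_j-1$ on. For the analysis, the demand continues after the last request, with no new machines. Let $F(t)$ be the least cost of production during $(0,t]$, with $F(0)=0$. Then $F$ is nondecreasing and continuous on $(0,\infty)$, and $F(0+)$ is the least capital cost at time 1. If $\sigma$ has $N$ requests, then $F(N)\le\mathrm{OPT}(\sigma)$.

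Let $q_j=F(t_j-1)$, and for $v>0$ let

$$\lambda(v)=\max_j\min\{c_j,\ v-q_j\}.$$

The function $\lambda$ is positive, bounded, nondecreasing, and 1-Lipschitz, and $\lambda(v)=v$ for $v\le F(0+)$. Define $\varphi$ by $\varphi'=1/\lambda$ and $\varphi(v)=\ln v$ for $v\le F(0+)$.

**The Online Algorithm PREPAY:**

**Step 1:** Choose $u$ uniformly from $[0,1)$. For each integer $k$, define $v_k$ by $\varphi(v_k)=k+u$, and let $\tau_k=\inf\{t>0:F(t)\ge v_k\}$.

**Step 2:** At each finite time $\tau_k$, consider the usable machines with $c_i\le e\lambda(v_k)$. *Select* one that maximizes $(e\lambda(v_k)-c_i)/p_i$, which is $\infty$ if $p_i=0$, and let $L_k$ be this maximum. If there is no such machine, let $L_k=0$.

**Step 3:** For the $n$th request, buy the machines selected at times in $[n-1,n)$, and produce on an owned machine with the least production cost.

The value $\lambda(v)$ depends only on machines with $q_j<v$, so these selections can be computed when the $n$th request arrives. There are finitely many of them, since capital costs are positive.

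**Lemma 4.2:** *On a gradual instance, $\tau_{k+1}\le\tau_k+L_k$ whenever $\tau_k<\infty$.*

*Proof:* Write $\tau=\tau_k$, $v=v_k$, and $\lambda=\lambda(v)$, and let $T>\tau+L_k$. It suffices to show that $\varphi(F(T))\ge\varphi(v)+1$. Since $\lambda(v+x)\le\lambda+x$, this holds if

$$F(T)-v\ge(e-1)\lambda.\tag{4}$$

By the choice of $T$, every machine $m_i$ usable at time $\tau$ satisfies

$$c_i+p_i(T-\tau)>e\lambda.\tag{5}$$

Take an optimal schedule for $(0,T]$, and let $m_j$ be its last machine. We may assume that $m_j$ has the least production cost in the schedule and is used from time $t_j-1$ on. The part of the schedule up to any time $t>\tau$ costs at least $F(t)\ge v$. We distinguish two cases.

(Case 1) $m_j$ is usable at time $\tau$. Then $F(T)\ge v+p_j(T-\tau)$ and $F(T)\ge q_j+c_j+p_j(T-\tau)$. Hence $F(T)-v\ge c_j+p_j(T-\tau)-\min\{c_j,v-q_j\}$, and (5) gives (4).

(Case 2) $m_j$ is not usable at time $\tau$. Then $F(T)-v\ge c_j+p_j(T-\tau)$, so we may assume that $c_j<(e-1)\lambda$.

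Suppose that some machine usable at time $\tau$ costs more than $c_j$. By Definition 4.1, one such machine $m_i$ has $0<c_i-c_j\le c_j/(e-1)<\lambda$. Convexity gives $p_i\le p_j$, and (5) again gives (4).

Otherwise, the machines usable at time $\tau$ cost at most $c_j$, and all others have $q_i\ge v$. So $\lambda(\cdot)\le c_j$ on $[v,v+c_j]$, and $\varphi(F(T))\ge\varphi(v+c_j)\ge\varphi(v)+1$. ∎

**Theorem 4.3:** *For the gradual convex case with fixed production costs, the algorithm PREPAY is $e$-competitive, and no randomized online algorithm has a smaller ratio.*

*Proof:* Let $\sigma$ have $N$ requests. By Lemma 4.2, the machine selected at time $\tau_k$ can be bought and run during $(\tau_k,\tau_{k+1}]$ for at most $e\lambda(v_k)$. This interval is empty if no machine is selected. The intervals with $\tau_k<N$ cover $(0,N]$ and have $v_k\le F(N)$. Step 3 pays no more than this continuous schedule. Therefore

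$$\mathbf E[\mathrm{PREPAY}(\sigma)]\le\mathbf E\sum_{k:\,v_k\le F(N)}e\lambda(v_k)=e\int_0^{F(N)}\lambda(v)\varphi'(v)\,dv=eF(N)\le e\cdot\mathrm{OPT}(\sigma).$$

The lower bound is due to Azar, Cohen, and Roytman [2, Theorem 3]. They show that no randomized algorithm has a ratio below $e$ on the static instances with $c_i=i+1$ and $p_i=2^{-i^2}$. These instances are convex and gradual. ∎

## 5 General Lower Bound for the Time-Varying Convex Case

To show that Theorem 3.4 is optimal, we follow Yao's method [11] and construct a random input. Fix $\zeta'\in(\zeta,1)$ and an integer $T\ge2/\ln(\zeta'/\zeta)$. Let $\xi_1,\xi_2,\dots$ be independent, with $\Pr[\xi_n>x]=1/x$ for $x\ge1$. Define

$$\ell_0=U_0=T,\qquad\ell_n=\max\{\ell_{n-1},\xi_n\},\qquad U_n=\min\{U_{n-1}+1,\ \ell_n\}.$$

Both sequences are nondecreasing. Let $N$ be the first $n\ge1$ with $\xi_n>U_{n-1}/\zeta'$.

**Lemma 5.1:** *$\mathbf E[N]<\infty$ and $\mathbf E[U_{N-1}]=\zeta'\,\mathbf E[N]$.*

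Lemma 5.1 is proved in Appendix C.

**Theorem 5.2:** *For the time-varying convex case, any $\varepsilon>0$, and any randomized online algorithm ON, there is an input $\sigma$ with $\mathbf E[\mathrm{ON}(\sigma)]\ge(\rho^*-\varepsilon)\,\mathrm{OPT}(\sigma)>0$. For any given $\gamma$, it can be chosen so that all machines are available at time 1 and $c_j\ge\gamma p_j(n)$ for all $j$ and $n$.*

*Proof:* Fix an integer $M\ge1$. The machines have capital costs $T,T+1,\dots,T+M$ and are available at time 1. There are $N_M=\min\{N,M\}$ requests. At time $n$, the machine with capital cost $c$ has production cost 1 if $c<\ell_n$, and 0 otherwise. This satisfies Definition 2.2, and the condition on $\gamma$ holds if $T\ge\gamma$.

Suppose that ON buys the machine with capital cost $c$ at time $m$. This machine can serve a request $n\ge m$ for free only if $\xi_{m+1},\dots,\xi_n\le c$. These variables are independent of the decision to buy. So the conditional expected number of requests that it serves for free is at most $\sum_{i\ge0}(1-1/c)^i=c$, which is its price. Every request not served for free costs 1. Thus $\mathbf E[\mathrm{ON}]\ge\mathbf E[N_M]$.

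For $n=N_M$, the recursion gives $U_{n-1}=\ell_m+(n-1-m)$ for some $0\le m<n$, and $\ell_m\le U_{n-1}\le T+M$. An offline algorithm that buys the machine with capital cost $\lceil\ell_m\rceil$ at time 1 pays at most $\ell_m+1+n-m\le U_{N-1}+2$. By Lemma 5.1 and $U_{N-1}\ge T$, it follows that

$$\frac{\mathbf E[\mathrm{ON}]}{\mathbf E[\mathrm{OPT}]}\ge\frac{\mathbf E[N_M]}{(1+2/T)\,\zeta'\,\mathbf E[N]}\ \to\ \frac1{(1+2/T)\,\zeta'}\qquad(M\to\infty).$$

Choose $\zeta'$ close to $\zeta$, then $T$ large, and then $M$ large. The left side then exceeds $\rho^*-\varepsilon$, so some input in the support has the required ratio. ∎

## 6 Concluding Remarks

We have determined the optimal randomized ratio for the time-varying convex case and for the gradual convex case with fixed production costs. The original convex case lies between these two problems. By Theorem 5.2, any algorithm that improves on $\rho^*$ for it must use the fact that production costs stay fixed, as PREPAY does. We leave the following problems open:

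- (1) decide whether the ratio $e$ can be attained on all convex instances with fixed production costs;
- (2) determine the optimal deterministic ratio for the time-varying convex case.

## REFERENCES

[1] Azar, Y., Bartal, Y., Feuerstein, E., Fiat, A., Leonardi, S. and Rosén, A., "On Capital Investment," *Algorithmica*, Vol. 25, pp. 22–36 (1999).

[2] Azar, Y., Cohen, I. R. and Roytman, A., "Online Lower Bounds via Duality," *Proc. of the 28th ACM-SIAM Symposium on Discrete Algorithms* (2017); arXiv:1604.01697.

[3] Bejerano, Y., Cidon, I. and Naor, J., "Dynamic Session Management for Static and Mobile Users: A Competitive On-Line Algorithmic Approach," *Proc. of the 4th International Workshop on Discrete Algorithms and Methods for Mobile Computing and Communications*, pp. 65–74 (2000).

[4] Buchbinder, N., Jain, K. and Naor, J., "Online Primal-Dual Algorithms for Maximizing Ad-Auctions Revenue," *Proc. of the 15th European Symposium on Algorithms* (2007).

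[5] Chrobak, M., Kenyon, C., Noga, J. and Young, N. E., "Incremental Medians via Online Bidding," *Algorithmica*, Vol. 50 (2008).

[6] Damaschke, P., "Nearly Optimal Strategies for Special Cases of On-Line Capital Investment," *Theoretical Computer Science*, Vol. 302, pp. 35–44 (2003).

[7] Itoh, T., "Online Algorithms for Convex Case Capital Investment," final version accepted November 2001.

[8] Karlin, A. R., Manasse, M. S., McGeoch, L. A. and Owicki, S., "Competitive Randomized Algorithms for Nonuniform Problems," *Algorithmica*, Vol. 11 (1994).

[9] Lotker, Z., Patt-Shamir, B. and Rawitz, D., "Rent, Lease, or Buy: Randomized Algorithms for Multislope Ski Rental," *SIAM Journal on Discrete Mathematics*, Vol. 26, pp. 718–736 (2012).

[10] Meng, T., "Multislope Ski Rental: The Deterministic Ratio Tends to 4, and How Fast," arXiv:2612.13287 (2026).

[11] Yao, A. C., "Probabilistic Computations: Toward a Unified Measure of Complexity," *Proc. of the 18th IEEE Symposium on Foundations of Computer Science* (1977).

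## A Proof of Lemma 3.2

Unrolling Step 2 gives

$$c_jz_j(N)=\sum_{n=t_j}^Ns_j(n)\,e^{\pi_n/c_j},\qquad\text{where }\pi_n=D_j(N)-D_j(n-1)\ge0.$$

For $x\in B_j(N)$, put $w=x-g_j(N)$ and assign $x$ to the first time $n$ with $|B_j(n)|>w$. The points assigned to $n$ have total length at most $(|B_j(n)|-|B_j(n-1)|)^+$. Assign the points of $A_j(N)$ in the same way. By the definition of $s_j(n)$, it remains to bound $\pi_n$ from below for a point $x$ assigned to $n$. Note that $a_j\ge D_j(N)\ge c_j-x$.

Let $x\in B_j(N)$. If $n=t_j$, then $\pi_n=D_j(N)\ge c_j-x$. Otherwise, $\Gamma_j(n-1)-g_j(n-1)>w$ by (3), while $|B_j(n-1)|\le w$. Hence

$$\min\{c_j,\kappa V_{n-1}\}\le g_j(n-1)+w=x+\pi_n.$$

By Lemma 2.3(b), $V_{n-1}\ge a_j-\pi_n$. So either $\pi_n\ge c_j-x$ or $\kappa(a_j-\pi_n)\le x+\pi_n$. The latter is equivalent to $\pi_n\ge\beta a_j-\zeta x$. This gives the first integral.

For $x\in A_j(N)$, the same argument yields $\pi_n\ge c_j-x$ or $\pi_n\ge\beta a_j-\zeta x$. Since $a_j\ge c_j-x$, both imply $\pi_n\ge\beta c_j-x$. Together with $\pi_n\ge0$, this gives the second integral. ∎

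## B Proof of Lemma 3.3

All quantities refer to time $N$ and to the machines available then. Let $V=V_N$ and $Z=\sum_{j\succeq k}z_j$. If $c_k=0$, then $z_k=1$, so we assume that $c_k>0$.

### B.1 A Lower Bound for $Z$ by an Integral

For $x\ge0$, let $o(x)\succeq k$ be the best machine with gap at most $x$. Define

$$c(x)=c_{o(x)},\qquad a(x)=\max_{0\le x'\le x}D_{o(x')}.$$

These are positive, nondecreasing, right-continuous step functions, and $c(x)\le x+a(x)$. By Lemma 2.3(b), $a(x)\le a_{o(x)}\le V$. Let $x_0$ be the least gap of an early machine $j\succeq k$, or $\infty$ if there is none. We use three facts for $0\le x<\kappa V$.

- If $x<c(x)$, then $x\in B_{o(x)}$.
- If $x<x_0$, then $j=o(x)$ is late. So $\beta r_j\ge\zeta c_j$, which together with $D_j\ge c_j-x$ gives $\beta a_j-\zeta x\ge c_j-x$.
- If $x\ge x_0$, let $m_j$ be the best early machine with gap at most $x$. Then $x\in A_j$, $j\succeq k$, and $c_j\le c(x)$.

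The function $e^{y/c}/c$ is decreasing in $c$ when $c>\max\{0,-y\}$, and $\exp((\beta-x/c)^+)/c$ is decreasing for all $c>0$. So Lemma 3.2 gives $Z\ge\int_0^{\kappa V}f(x)\,dx$, where, with $c=c(x)$ and $a=a(x)$,

$$f(x)=\begin{cases}\dfrac\mu c\,e^{1-x/c}&x<c,\ x<x_0,\\[2mm]\dfrac\mu c\exp\left(\dfrac{\min\{c-x,\beta a-\zeta x\}}c\right)+\dfrac\theta c\exp\big((\beta-x/c)^+\big)&x<c,\ x\ge x_0,\\[2mm]\theta/x&x\ge c,\ x\ge x_0,\\0&x\ge c,\ x<x_0.\end{cases}\tag{6}$$

The first two expressions are decreasing in $c$ for $c>x$ and nondecreasing in $a$. Since $\mu e^\zeta>0.8>\beta$ and $a\ge c-x$, we have

$$f(x)\ge\frac\beta u\,e^{\beta-x/u}\qquad\text{whenever }x<c(x)\le u.\tag{7}$$

For $b>0$, the substitution $s=b/(x+b)$ gives

$$\int_0^y\frac\beta{x+b}\,e^{\beta-x/(x+b)}\,dx=\beta\int_{b/(y+b)}^1\frac{e^{s-\zeta}}s\,ds.\tag{8}$$

For $y=\kappa b$, this equals 1 by equation (1). Thus

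$$Z\ge1\quad\text{if some }b\in(0,V]\text{ satisfies }x<c(x)\le x+b\text{ for all }x\in[0,\kappa b).\tag{9}$$

### B.2 Evaluation of the Integral

Let $d=\min\{x:c(x)\le x\}>0$. If $d\ge\kappa V$, then (9) applies with $b=V$. So let $d<\kappa V$. Multiplying all costs by a constant does not change the weights, so we may assume that $d=1$. Then $x<c(x)\le1$ on $[0,1)$. If $x_0\ge1$, then $Z\ge\mu\int_0^1e^{1-x}dx=1$. So we also assume that $x_0<1$.

Let $x^*=\min\{x\ge0:x+a(x)\ge1\}$ and $b=1-x^*\in(0,1]$. Since $a$ is nondecreasing, $a(x)\le b$ for $x<x^*$ and $a(x)\ge b$ for $x\ge x^*$. Hence $b\le V$, and on $[0,1)$ we have

$$c(x)\le u(x):=\min\{x+b,1\}.$$

If $\kappa b\le1$, then (9) applies. It remains to treat $1/\kappa<b\le1$.

By (6) and (7), $f\ge Y$ on $[0,x_0)$ and $f\ge X$ on $[x_0,1)$, where $Y(x)=\mu e^{1-x/u(x)}/u(x)$ and

$$X(x)=\begin{cases}\beta e^{\beta-x/(x+b)}/(x+b)&x<1-b,\\\mu\exp(\min\{1-x,\ \beta b-\zeta x\})+\theta\exp\big((\beta-x)^+\big)&x\ge1-b.\end{cases}$$

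The ratio $X/Y$ equals $\beta e^{-\zeta}/\mu$ for $x\le1-b$. For $x\ge1-b$, it equals

$$\exp(\min\{0,\ \beta(b+x)-1\})+(\theta/\mu)\exp(\max\{-\zeta,\ x-1\}).$$

So $X/Y$ is nondecreasing, and $Y-X$ can change sign only from positive to negative. Therefore the function $t\mapsto\int_0^tY+\int_t^1X$ attains its minimum over $[0,1]$ at an endpoint. Since $\int_0^1Y\ge\mu\int_0^1e^{1-x}dx=1$, we obtain

$$\int_0^1f\ge\min\left\{1,\ \int_0^1X\right\}.$$

Next, let $V/b\le x<\kappa V$. Then $x\ge1>x_0$ and $x\ge V$. If $c(x)\le x$, then $f(x)=\theta/x$. Otherwise $x<c(x)\le x+V\le2x$, and (7) gives $f(x)\ge\beta/(2x)>\theta/x$. So this range contributes at least $\theta\ln(\kappa b)\ge0$ to the integral. The lemma now follows from

$$\int_0^1X(x)\,dx+\theta\ln(\kappa b)\ge1\qquad(1/\kappa\le b\le1),\tag{10}$$

which is proved next. ∎

### B.3 Proof of Equation (10)

By (8) and $e^s/s\ge e$, we have $\int_0^{1-b}X\ge\beta e^\beta(1-b)$. On $[1-b,1]$, the minimum in $X$ changes branch at $x=1-b+1/\kappa$, and the positive part vanishes from $x=\beta$ on. Direct integration gives

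$$\int_{1-b}^1X=Ce^b-\beta+\theta\zeta,\qquad C=\mu\left(\frac{e^{-\zeta}}\zeta-\kappa e^{-1/\kappa}\right)+\theta e^{-\zeta}.$$

By concavity, $\ln(\kappa b)\ge L(b-1/\kappa)$ on $[1/\kappa,1]$, where $L=\kappa\ln\kappa/(\kappa-1)$. So the left side of (10) is at least

$$\big(\beta e^\beta-\beta+\theta\zeta-\theta L/\kappa\big)+Ce^b-\big(\beta e^\beta-\theta L\big)\,b.$$

For $0.3290<\zeta<0.3291$, the three coefficients are within $0.0003$ of $0.6097$, $0.6101$, and $1.1880$, respectively. Using the tangent bound $e^b\ge e^{2/3}(b+1/3)$, we conclude that the expression is at least

$$0.609+0.609\,e^b-1.189\,b\ \ge\ 0.609+1.186\,(b+1/3)-1.189\,b\ \ge\ 1.004-0.003\,b\ >\ 1.\qquad∎$$

## C Proof of Lemma 5.1

For $\zeta\le s\le1$, define

$$h(s)=\beta\int_s^1\frac{e^{u-\zeta}}u\,du,\qquad w(s)=s\,h(s)+\beta e^{s-\zeta}.$$

Then $w'=h$. By equation (1), $h$ decreases from $h(\zeta)=1$ to $h(1)=0$, and $w\ge w(\zeta)=1$. Extend $w$ by $w(s)=w(1)$ for $s>1$, so that it is concave on $[\zeta,\infty)$. On $[\zeta,1]$ we have $(w-h)'=w/s$, and hence

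$$w(s)-h(s)=\int_\zeta^s\frac{w(u)}u\,du.\tag{11}$$

For $n<N$, we have $T\le U_n\le\ell_n\le U_n/\zeta'$. Let $W_n=\ell_nw(U_n/\ell_n)$ for $n<N$, and $W_n=0$ for $n\ge N$.

Condition on $\xi_1,\dots,\xi_n$ with $n<N$, and write $U=U_n$, $\ell=\ell_n$, and $s=U/\ell$. If $n+1<N$ and $\ell_{n+1}=x$, then concavity gives

$$W_{n+1}=x\,w\big((U+1)/x\big)\le x\,w(U/x)+h(U/x).$$

The process continues with $x=\ell$ with probability $1-1/\ell$, and with $x\in(\ell,U/\zeta']$ with density $1/x^2$. Otherwise it stops. Since $0\le h\le1$, the conditional expectation of $W_{n+1}$ is at most

$$(\ell-1)w(s)+h(s)+\int_\ell^{U/\zeta'}\frac{w(U/x)}x\,dx+\frac1\ell=W_n-\int_\zeta^{\zeta'}\frac{w(u)}u\,du+\frac1\ell\le W_n-\frac12\ln\frac{\zeta'}\zeta,$$

where the equality follows from the substitution $u=U/x$ and equation (11), and the inequality follows from $w\ge1$ and the choice of $T$. Taking expectations and summing over $n$ gives $\frac12\ln(\zeta'/\zeta)\sum_{n\ge0}\Pr[N>n]\le W_0$. So $\mathbf E[N]<\infty$.

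Finally, given $\xi_1,\dots,\xi_{n-1}$ with $N\ge n$, the event $N=n$ has probability $\zeta'/U_{n-1}$. Thus

$$\mathbf E[U_{N-1}]=\sum_{n\ge1}\zeta'\Pr[N\ge n]=\zeta'\,\mathbf E[N].\qquad∎$$
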